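\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}
\title{Dimension and Regularization Determine the Memory Needed to Train a Support Vector Machine in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
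We study how many bits are needed to minimize the support vector machine objective, with regularization parameter $\lambda$, to additive error $\eps$ in one pass over labeled points in the unit ball of $\R^d$. Andoni, Burns, Li, Mahabadi, and Woodruff left a gap between $\Omega(\eps^{-1/2})$ and $\widetilde O(d/(\lambda\eps))$. For $d\ge C\log(1/(\lambda\eps))$, we show that the answer is
\[
 \frac{d}{\lambda\eps}\min\Bigl\{1,\sqrt{\lambda d/\eps}\Bigr\}
\]
up to logarithmic factors. In every fixed dimension, we determine the optimal exponent of each parameter when the other is fixed: the memory grows like $\eps^{-d/(d+1)}$ and like $\lambda^{-(d-1)/(2d+2)}$. For $d\ge3$, the joint rate $(\lambda\eps)^{-d/(d+1)}$ is optimal over an explicit polynomial range of $\lambda$. It follows that, for fixed $\lambda$ and fixed $d\ge2$, training requires polynomially less memory than evaluating the loss. All lower bounds apply to arbitrary randomized algorithms.
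\end{abstract}

\noindent\textbf{Keywords:} Support vector machines; Streaming algorithms; Memory lower bounds; Discrepancy.

\noindent\textbf{MSC codes:} 68Q32, 68W27, 11K38.

\section{Introduction}
\subsection{Training Support Vector Machines in One Pass}

Let $B^d$ be the Euclidean unit ball, and let $(x_i,y_i)\in B^d\times\{-1,1\}$, $1\le i\le n$, be labeled examples. The support vector machine (SVM) \cite{CV} with regularized bias minimizes
\begin{equation}\label{eq:svm}
 F(\theta,b)=\frac\lambda2\bigl(|\theta|^2+b^2\bigr)
 +\frac1n\sum_{i=1}^n\bigl(1-y_i(\theta\cdot x_i+b)\bigr)_+
\end{equation}
over $(\theta,b)\in\R^{d+1}$, where $t_+=\max\{t,0\}$. Suppose that the examples arrive in an arbitrary order and that each can be read only once. We write $S(d,\lambda,\eps)$ for the number of bits of memory needed to output a point at which $F$ is within $\eps$ of its minimum.

A uniform sample of $\widetilde O(1/(\lambda\eps))$ examples suffices for this purpose, by stochastic gradient descent \cite{Pegasos} or by minimizing the sampled objective \cite{SSS}. Storing the sample gives $S=\widetilde O(d/(\lambda\eps))$. Lower bounds for stochastic optimization do not show that this is necessary, because a streaming algorithm inspects every example and may keep any summary of them.

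Andoni, Burns, Li, Mahabadi, and Woodruff \cite{ABLMW} initiated the study of $S$. They proved the lower bound $\Omega(\eps^{-1/2})$ for $d=\Omega(\log(1/\eps))$, and bounds of a similar kind in constant dimension. Memory lower bounds are also known for finding a separating hyperplane \cite{DKS} and for multiplicative approximation of unregularized logistic regression \cite{MSSW,WY}. Those results do not address additive error under regularization.

\subsection{Loss Sketches and the Dimension of the Data}

One way to train is to keep a sketch from which the loss can be estimated at every parameter. For bounded parameters and additive error $\eps$, sketches of size $\widetilde O(\eps^{-1/2})$ for $d=1$ and $\widetilde O(\eps^{-4/5})$ for $d=2$ were given in \cite{ABLMW}. Li, Lin, and Woodruff \cite{LLW}, building on the approximation of zonoids \cite{BLM,Mat96}, showed that the optimal sketch size is $\widetilde\Theta(\eps^{-2d/(d+3)})$ in every fixed dimension. Related work treats sketches in high dimension \cite{LWW,DDK} and samples that approximate a regularized objective at every parameter \cite{Curtin,AMOP}.

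For fixed $d$ and $\lambda$, the best upper bound for training that we know of is therefore $\widetilde O(\eps^{-\min\{1,\,2d/(d+3)\}})$, while the known lower bounds have exponent at most $1/2$. This leaves two questions. Is storing a sample optimal in high dimension? In low dimension, does training require a sketch of the whole loss?

\subsection{Main Contributions}

\noindent\emph{The memory requirement in high dimension.}
Once $d\ge C\log(1/(\lambda\eps))$, we determine $S$ in all three parameters up to logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It has order $d/(\lambda\eps)$ when $\lambda\ge\eps/d$, and the smaller order $d^{3/2}\lambda^{-1/2}\eps^{-3/2}$ when $\lambda<\eps/d$.

\noindent\emph{The accuracy exponent in every dimension.}
For fixed $\lambda$, the optimal exponent of $1/\eps$ is $d/(d+1)$ (Theorem~\ref{thm:accuracy} and Corollary~\ref{cor:all}). For every $d\ge2$, this improves both the upper and the lower bounds above.

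\noindent\emph{The regularization exponent in fixed dimension.}
For fixed $d$ and $\eps$, the optimal exponent of $1/\lambda$ is $(d-1)/(2d+2)$ (Theorem~\ref{thm:regularization}). It arises from covering and packing small caps of a convex body.

Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:discussion} considers their consequences and the cases they leave open. After an outline of the arguments in Section~\ref{sec:overview}, we prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. The appendix contains two auxiliary proofs.

\section{Problem Formulation}\label{sec:setting}

\subsection{Objectives and Approximate Minimizers}

Throughout, $0<\lambda\le1$, $0<\eps\le1/8$, and
\[
 \Lambda=\log\frac1{\lambda\eps},\qquad R=\frac2{\sqrt\lambda}.
\]
The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide constants and powers of $\Lambda$. These depend on $d$ only when a subscript $d$ is shown, and the same convention applies to constants $c,C$. We write $[k]=\{1,\ldots,k\}$.

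We identify an example $(x,y)$ with the vector $z=y(x,1)$, so $|z|\le\sqrt2$, and put $w=(\theta,b)$. For a finitely supported probability measure $P$ on vectors, set
\[
 \ell_w(z)=(1-z\cdot w)_+,\qquad
 L_P(w)=P\ell_w,\qquad
 F_P(w)=L_P(w)+\frac\lambda2|w|^2,
\]
where $Pf=\int f\,dP$. Let $w_P$ minimize $F_P$. A point $w$ is an \emph{$\eta$-minimizer} if $F_P(w)\le F_P(w_P)+\eta$. Strong convexity and comparison with $w=0$ give
\begin{equation}\label{eq:strong}
 F_P(w)-F_P(w_P)\ge\frac\lambda2|w-w_P|^2,\qquad F_P(w_P)\le1.
\end{equation}
For $\eta\le1$, every $\eta$-minimizer therefore satisfies $|w|\le R$ and $L_P(w)\le2$. Consequently, if $|F_P-F_Q|\le\delta$ on $\{|w|\le R\}$, every $\eta$-minimizer of $F_Q$ is an $(\eta+2\delta)$-minimizer of $F_P$.

\subsection{The Memory Model}

\begin{definition}[One-pass memory]
An algorithm with $s$ bits keeps a state in $\{0,1\}^s$. On reading the $i$th of $n$ examples, it computes a new state from $n$, $i$, the old state, the example, and fresh randomness. Its output is computed from the final state. We let $S(d,\lambda,\eps)$ be the least positive integer $s$ such that, for every $n$, some algorithm with $s$ bits outputs an $\eps$-minimizer of \eqref{eq:svm} with probability at least $2/3$ on each stream of length $n$.
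\end{definition}

Charging for $n$ and $i$ would add $O(\log n)$ bits. The streams in our lower bounds have length polynomial in $1/(\lambda\eps)$.

Let $S_0(d,\lambda,\eps)$ be the same quantity for the problem without bias. There the stream consists of vectors $z\in B^d$, and $F_P$ is minimized over $w\in\R^d$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:monotone}
We have $S_0(d,\lambda,\eps)\le S(d,\lambda,\eps)$. Moreover, $S_0$ is nonincreasing in $\lambda$, and $S$ is nondecreasing in $d$.
\end{lemma}

\section{Main Results}\label{sec:results}

In this section $\lambda,\eps\le c_0$, where $c_0>0$ is a sufficiently small absolute constant. Table~\ref{tab} lists the exponents in fixed dimension.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}cccc@{}}
\toprule
&\multicolumn{2}{c}{Exponent of $1/\eps$ ($\lambda$ fixed)}&Exponent of $1/\lambda$ ($\eps$ fixed)\\
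Dimension&Earlier upper bound&Optimal&Optimal\\
\midrule
$1$&$1/2$&$1/2$&$0$\\
$2$&$4/5$&$2/3$&$1/6$\\
$3$&$1$&$3/4$&$1/4$\\
$d$&$\min\{1,2d/(d+3)\}$&$d/(d+1)$&$(d-1)/(2d+2)$\\
\bottomrule
\end{tabular}
\caption{Memory exponents for one-pass SVM training. The earlier bounds are from \cite{ABLMW,LLW}.}
\label{tab}
\end{table}

\subsection{General Bounds with Optimality in High Dimension}

Define
\[
 m_*=\frac1{\lambda\eps}\min\Bigl\{1,\sqrt{\lambda d/\eps}\Bigr\}
 =\min\biggl\{\frac1{\lambda\eps},\sqrt{\frac d{\lambda\eps^3}}\biggr\}.
\]

\begin{theorem}[Upper bound in every dimension]\label{thm:upper}
For every $d\ge1$, we have $S(d,\lambda,\eps)\le C\Lambda^4\,d\,m_*$.
\end{theorem}

\begin{theorem}[Lower bound in high dimension]\label{thm:lower}
There is an absolute constant $C_0$ such that $S(d,\lambda,\eps)\ge c\Lambda^{-6}\,d\,m_*$ whenever $d\ge C_0\Lambda$.
\end{theorem}

\subsection{Optimal Exponents in Fixed Dimension}

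Set
\[
 \rho_d=\frac{(d-1)(d-2)}{d^2+5d-2},\qquad \kappa_d=\frac{d-1}{2d+2}.
\]
Thus $\rho_1=\rho_2=0$, $\rho_3=1/11$, and $\rho_d\to1$ as $d\to\infty$.

\begin{theorem}[The accuracy exponent]\label{thm:accuracy}
For every $d\ge1$,
\[
 \widetilde\Omega_d\Bigl(\bigl(\eps\max\{\lambda,\eps^{\rho_d}\}\bigr)^{-d/(d+1)}\Bigr)
 \le S(d,\lambda,\eps)\le
 \widetilde O_d\bigl((\lambda\eps)^{-d/(d+1)}\bigr).
\]
The bounds match up to logarithmic factors when $\lambda$ is fixed, and whenever $\lambda\ge\eps^{\rho_d}$.
\end{theorem}

\begin{theorem}[The regularization exponent]\label{thm:regularization}
For every $d\ge1$,
\[
 c_d\lambda^{-\kappa_d}\le S(d,\lambda,\eps)\le\widetilde O_d\bigl(\lambda^{-\kappa_d}\eps^{-2}\bigr).
\]
\end{theorem}

For fixed $\lambda$, one formula covers all dimensions, including those that grow slowly with $1/\eps$.

\begin{corollary}\label{cor:all}
For fixed $\lambda\le c_0$, we have $S(d,\lambda,\eps)=d\,\eps^{-d/(d+1)+o(1)}$ as $\eps\downarrow0$, uniformly over $d\ge1$.
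\end{corollary}

\section{Discussion}\label{sec:discussion}

\paragraph{\normalfont\itshape Is storing a random sample optimal?}
The algorithm of Theorem~\ref{thm:upper} stores $\widetilde O(m_*)$ examples at random positions of the stream. By Theorem~\ref{thm:lower}, no summary does substantially better when $d\ge C_0\Lambda$. Even the factor $d$ spent on each example is needed. The customary sample size $1/(\lambda\eps)$, however, is too large when $\lambda\ll\eps/d$.

\paragraph{\normalfont\itshape Why is training cheaper than evaluating the loss?}
A sketch of the loss must preserve its values to accuracy $\eps$. For training, it is enough to preserve its gradients to accuracy $\sqrt{\lambda\eps}$. Gradients of the hinge loss are discontinuous, so at equal accuracy they are harder to preserve than values. The two effects cancel when $d=1$. For $d\ge2$ the weaker accuracy requirement prevails, since $d/(d+1)<2d/(d+3)$.

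\paragraph{\normalfont\itshape What remains open?}
For fixed $d$, our bounds do not match when $\eps\to0$ and $\lambda$ is polynomially smaller than $\eps^{\rho_d}$. The rate $(\lambda\eps)^{-d/(d+1)}$ cannot hold throughout that region, by Theorem~\ref{thm:regularization}. We have not optimized the logarithmic factors, and we do not analyze running time or algorithms with several passes.

\section{Proof Overview}\label{sec:overview}

\paragraph{\normalfont\itshape Sampling near the minimizer.}
Only parameters within distance $r\asymp\sqrt{\eps/\lambda}$ of the minimizer matter, and their mean loss is at most $2$. If two of them have margins differing by at most $t$, the difference of their losses has variance $O(t)$. The metric entropy at that scale is $\widetilde O(\min\{d,r^2/t^2\})$. The product is at most $\widetilde O(r\sqrt d)$, which gives the second term in $m_*$.

\paragraph{\normalfont\itshape Compression in fixed dimension.}
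The gradient of the loss is minus a sum of data vectors over a halfspace. We preserve these sums by halving along matchings with low crossing number \cite{CW,MWW}, and organize the halvings in a stream as in \cite{BCEG,KL}. Selecting a subset to match gradients is also the principle behind \cite{MBL}. For small $\lambda$, a classifier of large norm and bounded loss can have large loss only on a small cap of the data. Covering these caps bounds the total sensitivity in the sense of \cite{LS}.

\paragraph{\normalfont\itshape Reading gradients from a minimizer.}
In the lower bounds, the first half of the stream encodes random bits. The second half repeats one vector, which moves the minimizer close to a chosen point $w$. If no data vector is near the hyperplane $z\cdot w=1$, the displacement of the minimizer reveals the gradient at $w$ to accuracy $O(\sqrt{\lambda\eps})$. We therefore need many halfspaces whose boundaries avoid the data and whose sums determine the bits. In high dimension we use thresholds on a Boolean cube, repeated in disjoint caps. In fixed dimension we use a lattice and hyperplanes with short integer normals.

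\section{Proofs of the Upper Bounds}\label{sec:upper}

\subsection{Uniform Sampling}

We use the dual Sudakov inequality \cite[Section~3.3]{LT}: for any seminorm $\|\cdot\|$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|g\|/t)^2)$ balls of $\|\cdot\|$-radius $t$, where $g$ is a standard Gaussian vector. Case (1) of the next lemma is known \cite{SSS}.

\begin{lemma}\label{lem:sample}
Let $0<\eta\le1$, and let $Q$ be the empirical measure of $m$ independent draws from $P$. Suppose that one of the following holds:
\begin{enumerate}
\item[(1)] $m\ge C/(\lambda\eta)$;
\item[(2)] $m\ge C\Gamma^3\sqrt{d/(\lambda\eta^3)}$, where $\Gamma=\log(8|\supp P|/(\lambda\eta))$.
\end{enumerate}
Then, with probability at least $0.9$, every $\eta/4$-minimizer of $F_Q$ is an $\eta$-minimizer of $F_P$.
\end{lemma}

\begin{proof}
Let $W$ be the set of $\eta$-minimizers of $F_P$. By \eqref{eq:strong}, it lies within distance $r=\sqrt{2\eta/\lambda}$ of $w_P$. Put
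\[
 Z=\sup_{w\in W}\bigl|(Q-P)(\ell_w-\ell_{w_P})\bigr|.
\]
If $Z\le\eta/2$, then $F_Q\ge F_Q(w_P)+\eta/2$ on the boundary of $W$. By convexity the same holds outside $W$, and the conclusion follows. It remains to bound $Z$.

Symmetrization and contraction \cite[Theorem~4.12]{LT} give $\mathbb EZ\le4r\sqrt{2/m}$. Markov's inequality proves case (1).

For case (2), set $\|v\|_P=\max_{z\in\supp P}|z\cdot v|$ and $t_j=2^{1-j}r$. Let $J$ be the first index with $t_J\le\eta/8$, so $J\le C\Gamma$. We have $\|v\|_P\le\sqrt2|v|$ and $\mathbb E\|g\|_P\le C\sqrt\Gamma$. The volume bound and the dual Sudakov inequality therefore give $t_j$-nets $W_j\subset W$ for $\|\cdot\|_P$, $0\le j\le J$, with $W_0=\{w_P\}$ and
\[
 \log|W_j|\le E_j:=C\Gamma\min\{d,r^2/t_j^2\}.
\]
The sequence $E_j$ is nondecreasing, and we may take $C$ so large that $E_j\ge\log(20J)$. A minimum is at most the geometric mean, so $t_jE_j\le C\Gamma r\sqrt d$.

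Consider $v\in W_j$ and $v'\in W_{j-1}$ with $\|v-v'\|_P\le3t_j$, and let $f=\ell_v-\ell_{v'}$. Then $|f|\le3t_j$ on $\supp P$, and $P|f|\le L_P(v)+L_P(v')\le4$. Hence $Pf^2\le12t_j$. By Bernstein's inequality and a union bound, with probability at least $0.9$ all these functions, for all $1\le j\le J$, satisfy
\[
 |(Q-P)f|\le C\bigl(\sqrt a+a\bigr),\qquad a=\Gamma r\sqrt d/m.
\]
Join any $w\in W$ to $w_P$ through its nearest points in $W_J,\ldots,W_0$. This gives $Z\le2t_J+CJ(\sqrt a+a)$, which is at most $\eta/2$ once $m\ge C\Gamma^3r\sqrt d/\eta^2$.
\end{proof}

All three algorithms begin with the same preprocessing.

\begin{lemma}\label{lem:reduce}
Using $O(\Lambda)$ bits, one can transform the input online into a \emph{reduced stream} of $n_0=\lceil C/(\lambda\eps)\rceil$ examples, each described by $O(d\Lambda)$ bits. With probability at least $0.9$, every $\eps/8$-minimizer for the reduced stream is an $\eps$-minimizer for the input.
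\end{lemma}

\begin{proof}
Round each $x_i$ to a fixed $\eps/(4R)$-net of $B^d$ with at most $(12R/\eps)^d$ points. The objective changes by at most $\eps/4$ on $\{|w|\le R\}$. Draw $n_0$ of the rounded examples independently and uniformly, and apply Lemma~\ref{lem:sample}(1) with $\eta=\eps/2$. To draw them online, store the number $k$ of draws not yet assigned, and emit the $i$th example a $\operatorname{Bin}(k,1/(n-i+1))$ number of times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Storing the reduced stream takes $O(d\Lambda/(\lambda\eps))$ bits. Alternatively, draw $O(\Lambda^3\sqrt{d/(\lambda\eps^3)})$ examples from the reduced stream in the same way, store them, and minimize their objective. Lemma~\ref{lem:sample}(2) applies with $\eta=\eps/8$ and $\Gamma\le C\Lambda$. The overall success probability is at least $0.8$. Use whichever method needs less memory.
\end{proof}

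\subsection{Compression of Gradients}

Any $2k$ points in $\R^d$, with repetitions allowed, have a perfect matching in which every open halfspace separates at most $C_dk^{1-1/d}$ pairs; see \cite{CW} and \cite[Section~5.4]{MatBook}. For $d=1$, match the points in increasing order. Write $G_w(z)=z\one\{z\cdot w<1\}$.

\begin{lemma}\label{lem:halve}
Let $z_1,\ldots,z_{2k}$ be examples with the same label, where $k\ge2$. There is $I\subset[2k]$ with $|I|=k$ such that
\[
 \sup_w\Bigl|2\sum_{i\in I}G_w(z_i)-\sum_{i=1}^{2k}G_w(z_i)\Bigr|
 \le C_d\sqrt{k^{1-1/d}\log k}.
\]
\end{lemma}

\begin{proof}
Take the matching above for the points $x_i$. Integrating the number of separated pairs over the thresholds of coordinate halfspaces gives
\[
 \sum_{\{i,j\}}|z_i-z_j|^2\le2\sum_{\{i,j\}}\|x_i-x_j\|_1\le C_dk^{1-1/d},
\]
where the sums run over matched pairs. Since the label is fixed, the condition $z\cdot w<1$ defines an open halfspace of $\R^d$, the empty set, or all of $\R^d$. Put $v_{ij}=G_w(z_i)-G_w(z_j)$. A separated pair has $|v_{ij}|^2\le2$, and any other pair has $|v_{ij}|\le|z_i-z_j|$. Thus $\sum|v_{ij}|^2\le C_dk^{1-1/d}$.

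Choose one element of each pair independently and uniformly. The error is $\sum\pm v_{ij}$ with independent signs. Halfspaces cut out at most $(2k+1)^{d+1}$ subsets of the points. Hoeffding's inequality in each coordinate and a union bound show that a suitable choice exists.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:accuracy}]
For each label, keep buffers at levels $j\ge0$, where an example at level $j$ has weight $2^j/n_0$. Examples of the reduced stream enter at level $0$. When a buffer holds $2k$ examples, empty it and move the $k$ examples selected by Lemma~\ref{lem:halve} to the next level. There are $O(\Lambda)$ levels, and at most $n_0/(2^{j+1}k)$ halvings occur at level $j$.

Let $P$ be the empirical measure of the reduced stream, and let $Q$ be the probability measure stored at the end. Summing the errors gives
\[
 \sup_w|(P-Q)G_w|\le C_d\Lambda k^{-(d+1)/(2d)}\sqrt{\log k}\le\eta:=\tfrac12\sqrt{\lambda\eps}
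\]
for $k=\lceil C_d'(\Lambda^3/(\lambda\eps))^{d/(d+1)}\rceil$. The function $F_P-F_Q$ is continuous and piecewise affine, with gradient $(Q-P)G_w$ almost everywhere. It is therefore $\eta$-Lipschitz. With $t=|w_P-w_Q|$, applying \eqref{eq:strong} to $Q$ gives
\[
 F_P(w_Q)-F_P(w_P)\le\eta t-\frac\lambda2t^2\le\frac{\eta^2}{2\lambda}=\frac\eps8.
\]
The algorithm outputs $w_Q$ and uses $O(dk\Lambda^2)$ bits.
\end{proof}

\subsection{Cap Coverings and Weak Regularization}

Dudley's theorem \cite{Dudley} states that, for a nonempty compact convex set $A\subset B^d$ and $0<h\le1$, some intersection $\Pi$ of at most $C_dh^{-(d-1)/2}$ closed halfspaces satisfies $A\subset\Pi\subset A+hB^d$. Put $\varphi_w=1+\ell_w$.

\begin{lemma}\label{lem:caps}
Let $Q$ be a finitely supported probability measure on examples with the same label $y$, and let $s(z)=\sup_{|w|\le R}\varphi_w(z)/Q\varphi_w$. Then $1\le s\le3R$ and $Qs\le C_d\lambda^{-\kappa_d}\log(2R)$.
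\end{lemma}

\begin{proof}
Regard $Q$ as a measure on $B^d$, and define
\[
 l_w(x)=\frac{1-y(\theta\cdot x+b)}{Q\varphi_w},\qquad f=\sup_{|w|\le R}l_w.
\]
The function $f$ is convex and $R$-Lipschitz, with $f\le2R$ on $B^d$. Also $Q(l_w)_+\le1$ and $s\le1+f_+$. Taking $w=0$ gives $s\ge1$.

Fix $1\le t\le2R$, and let $A=\{x\in B^d:f(x)\le t/2\}$. We claim that $Q(E)\le2/t$ for every compact convex set $E\subset B^d$ disjoint from $A$. By compactness, the maximum of finitely many $l_w$ exceeds $t/2$ on $E$. By the minimax theorem, so does some convex combination $l$ of them. Since $Ql_+\le1$, Markov's inequality proves the claim.

If $A$ is empty, take $E=B^d$. Otherwise, apply Dudley's theorem with $h=t/(2R)$. Then $f\le t$ on $\Pi$, so every support point with $f>t$ violates an inequality defining $\Pi$. The support points that violate a given inequality have convex hull disjoint from $A$. In both cases,
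\[
 Q\{f>t\}\le C_d(R/t)^{(d-1)/2}\,t^{-1}.
\]
Set $t_0=R^{(d-1)/(d+1)}$, so that $(R/t_0)^{(d-1)/2}=t_0$. Integrating over $t_0\le t\le2R$ gives $Qf_+\le t_0+C_dt_0\log(2R)$. Finally, $t_0\le2\lambda^{-\kappa_d}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:regularization}]
Set $\delta=\eps/(200\log_2n_0)$. We first compress a measure $Q$ as in Lemma~\ref{lem:caps}. Put $T=Qs$, draw $k$ examples independently from $sQ/T$, and give a drawn example $z$ the weight $T/(ks(z))$. Call the result $Q'$.

For fixed $w$, the ratio $Q'\varphi_w/Q\varphi_w$ is an average of $k$ independent variables in $[0,T]$ with mean one. It differs from one by more than $\delta/4$ with probability at most $2\exp(-k\delta^2/(48T))$. The function $w\mapsto\log\varphi_w(z)$ is $\sqrt2$-Lipschitz. A union bound over a $\delta/8$-net therefore shows that, for some $k=\widetilde O_d(\lambda^{-\kappa_d}\eps^{-2})$ independent of $Q$, there is a realization with
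\[
 e^{-\delta}Q\varphi_w\le Q'\varphi_w\le e^\delta Q\varphi_w\qquad\text{for all }|w|\le R.
\]
By scaling, this applies to measures of any total mass. Rounding the weights up to integer powers of $e^\delta$ replaces $\delta$ by $2\delta$.

For each label, keep at most one measure at each level. An example of the reduced stream enters at level $0$ with weight one. Two measures at the same level are added, compressed, and moved up one level. Each example takes part in at most $\log_2n_0$ compressions, so the total distortion is at most $e^{\eps/100}$. Since $\varphi_0=2$, every stored measure has mass between $1/2$ and $2n_0$. Each nonzero weight thus lies between $1/(3Rk)$ and $2n_0$, and takes $O_d(\Lambda)$ bits. The memory used is $O_d(k\Lambda^2)$.

Let $Q^*$ be the sum of the final measures divided by $n_0$, and let $P$ be the empirical measure of the reduced stream. Output a minimizer $\widehat w$ of $Q^*\varphi_w+\frac\lambda2|w|^2$ over $|w|\le R$. Then
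\[
 1+F_P(\widehat w)\le e^{\eps/50}\bigl(1+F_P(w_P)\bigr)\le1+F_P(w_P)+\eps/8.\qedhere
\]
\end{proof}

\section{Lower Bounds and Optimal Memory Exponents}\label{sec:lower}

In the first three subsections we bound $S_0$, which suffices by Lemma~\ref{lem:monotone}. Vectors $z$ and parameters $w$ then lie in $\R^d$.

\subsection{Recovering Gradients from Minimizers}

For each $U\in\{-1,1\}^K$, let $P_U$ be a finitely supported probability measure on $B^d$. A \emph{probe} is a pair $(w,h)\in\R^d\times\R^d$, not depending on $U$, with $\lambda|w|^2\le1/16$ and $|h|\le1/2$. Its \emph{response} is
\[
 D_U=\int z\one\{z\cdot w<1\}\,dP_U(z)-h.
\]
The probe is \emph{admissible} for $U$ if
\begin{equation}\label{eq:admissible}
 L_{P_U}(w)\le\tfrac14,\qquad |D_U|^2\le\tfrac\lambda4,\qquad
 |z\cdot D_U|\le2\lambda|1-z\cdot w|\quad\text{for all }z\in\supp P_U.
\end{equation}

\begin{proposition}\label{prop:read}
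Let $\mathcal Q$ be a finite set of probes. There is a randomized encoding of $U$ by $CS_0\log(2|\mathcal Q|)$ bits from which one can compute an estimate of every response. For each $U$, with probability at least $0.9$, the estimates for all admissible probes have error at most $12\sqrt{\lambda\eps}$.
\end{proposition}

\begin{proof}
For a probe $(w,h)$, put $\zeta=2\lambda w-h$. Then $\zeta\in B^d$, and $\zeta$ does not depend on $U$. Let $Q=\frac12P_U+\frac12\delta_\zeta$. We claim that, if the probe is admissible,
\begin{equation}\label{eq:minimizer}
 w_Q=w^*:=w+\frac{D_U}{2\lambda}.
\end{equation}
Let $z\in\supp P_U$. By \eqref{eq:admissible}, $z\cdot w<1$ implies $0\le1-z\cdot w^*\le2(1-z\cdot w)$, while $z\cdot w\ge1$ implies $z\cdot w^*\ge1$. With $G=h+D_U$, it follows that $-G$ is a subgradient of $L_{P_U}$ at $w^*$, and that
\[
 -G\cdot w^*\le\int(1-z\cdot w^*)\one\{z\cdot w<1\}\,dP_U\le2L_{P_U}(w)\le\tfrac12.
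\]
We also have $\zeta=2\lambda w^*-G$ and $\sqrt\lambda|w^*|\le1/2$. Hence $\zeta\cdot w^*\le1$, so $-\zeta$ is a subgradient of $v\mapsto\ell_v(\zeta)$ at $w^*$. Thus $\lambda w^*-G/2-\zeta/2=0$ is a subgradient of $F_Q$ at $w^*$, which proves \eqref{eq:minimizer}.

Fix an integer $n'\ge2(1+R)\max_U|\supp P_U|/\eps$. Form a stream of length $2n'$. Its first half depends only on $U$ and reproduces each mass of $P_U$ to within $1/n'$. Its second half repeats $\zeta$. Its objective is within $\eps/2$ of $F_Q$ on $\{|w|\le R\}$. By \eqref{eq:strong}, a successful output is within distance $r=2\sqrt{\eps/\lambda}$ of $w_Q$.

Run $O(\log(2|\mathcal Q|))$ independent copies of the algorithm on the first half, and let their states be the encoding. For each probe, the decoder continues every copy on the corresponding second half. By Hoeffding's inequality and a union bound, with probability at least $0.9$ a majority of the copies succeeds for every probe. Following \cite{NY}, select an output $\widehat w$ that lies within $2r$ of a majority of the outputs. Two majorities intersect, so $|\widehat w-w_Q|\le3r$. By \eqref{eq:minimizer}, the estimate $2\lambda(\widehat w-w)$ has error at most $6\lambda r=12\sqrt{\lambda\eps}$.
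\end{proof}

We combine this with a counting argument. Let $U$ be uniform, and suppose that an encoding by $s$ bits allows $U$ to be recovered within Hamming distance $K/8$ with probability at least $1/2$. Fix the remaining randomness so that this still holds. A Hamming ball of radius $K/8$ has at most $2^{2K/3}$ points, so $2^{s+2K/3}\ge2^{K-1}$. For the encoding of Proposition~\ref{prop:read} and $K\ge6$, such a recovery therefore implies
\begin{equation}\label{eq:count}
 S_0\ge\frac{cK}{\log(2|\mathcal Q|)}.
\end{equation}

\subsection{The Lower Bound in High Dimension}

The construction combines nearly orthogonal vectors, used for logistic regression in \cite{WY,DDK}, with Fourier inversion on the Boolean cube, used for reconstruction and sketching lower bounds in \cite{DY,LWW}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1. Choice of parameters.}
Put $p=\lfloor d/2\rfloor$ and $\nu_k=\max\{\lambda,k2^{-k/2}\}$. Let $k$ be the largest positive integer with
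\begin{equation}\label{eq:k}
 k^22^k\nu_k\,\eps\le10^{-7}.
\end{equation}
If $c_0$ is small enough, then $k\ge40$ and $\nu_k\le10^{-4}$. Let $B$ be the largest power of two not exceeding $\min\{p/\Lambda,\nu_k/\lambda\}$, a number that is at least one. Set
\[
 N=\bigl\lceil\sqrt{\nu_k/(\lambda B)}\bigr\rceil,\qquad M=B2^k,\qquad m=NM.
\]
Then
\begin{equation}\label{eq:nu}
 \nu_k\le\lambda N^2B\le4\nu_k.
\end{equation}
By \eqref{eq:k}, $m\le4\nu_k2^k/\lambda\le e^\Lambda$. In particular, $k\le2\Lambda$.

Since $k$ is maximal and $\nu_{k+1}\le\nu_k$, we have $2^k\ge c/(k^2\nu_k\eps)$. Hence
\[
 m\ge\frac c{k^2\lambda\eps}\sqrt{\frac{\lambda B}{\nu_k}}.
\]
If $\nu_k=\lambda$, the square root equals one. Otherwise $\nu_k^2=k^22^{-k}\le Ck^4\nu_k\eps$, so $\nu_k\le Ck^4\eps$ and $\lambda B/\nu_k\ge c\min\{1,\lambda d/(\Lambda k^4\eps)\}$. In both cases,
\begin{equation}\label{eq:m}
 m\ge c\Lambda^{-9/2}m_*.
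\end{equation}

\step{Step 2. The data and the probes.}
Choose unit vectors $v_1,\ldots,v_N$ with $v_i\cdot v_j\le1/2$ for $i\ne j$. Normalized random sign vectors show that they exist in dimension $\lceil16\log(2N)\rceil$. Let $K=mp$, and arrange the signs of $U$ into vectors $u_{j,l,a}\in\{\pm p^{-1/2}\}^p$ indexed by $(j,l,a)\in[N]\times[B]\times\{0,1\}^k$. Let $P_U$ be uniform on the $m$ vectors
\[
 z_{j,l,a}=\tfrac15\bigl(1,\;v_j,\;e_l,\;a/\sqrt k,\;u_{j,l,a}\bigr),
\]
where $e_1,\ldots,e_B$ is the standard basis of $\R^B$. These vectors have norm at most $1/2$. They use at most $C\Lambda+B+p\le d$ coordinates if $C_0$ is large, and we pad them with zeros.

Let $\mathcal H$ be the $B\times B$ Walsh--Hadamard matrix. The probes are indexed by $(i,I,s,t)$, where $i\in[N]$, $s\in\{0,1\}^k$, $t\in\{0,\ldots,k\}$, and $I$ is the set of positive entries or the set of negative entries in a row of $\mathcal H$. Their number is at most $2(k+1)m\le2m^2$. With $g=N/(12k)$, define
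\[
 w=5\Bigl(1+g(2t+4k+3),\;-g(4k+4)v_i,\;g(2k+2)\one_{[B]\setminus I},\;-2g\sqrt k\,s,\;0\Bigr).
\]
Then
\[
 1-z_{j,l,a}\cdot w
 =g\Bigl[2a\cdot s-2t+1-(2k+2)\bigl(\one\{l\notin I\}+2(1-v_i\cdot v_j)\bigr)\Bigr].
\]
This quantity has absolute value at least $g$. It is positive exactly when $j=i$, $l\in I$, and $a\cdot s\ge t$, and it is then at most $3kg$. Call these indices active.

Let $h$ be $1/m$ times the sum of the active vectors, with their last block replaced by zero. It does not depend on $U$, and $|h|\le1/2$. Also $|w|\le5+115gk\sqrt B\le5+10N\sqrt B$. By \eqref{eq:nu}, $\sqrt\lambda|w|\le25\sqrt{\nu_k}\le1/4$. Thus $(w,h)$ is a probe. Its response vanishes outside the last block, where it equals $\Sigma/(5m)$ with
\[
 \Sigma=\sum_{l\in I}\ \sum_{a:\,a\cdot s\ge t}u_{i,l,a}.
\]

\step{Step 3. Admissibility.}
At most a fraction $1/N$ of the indices is active, so $L_{P_U}(w)\le3kg/N=1/4$.

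Let $U$ be uniform, and fix a probe and one of the vectors $u=u_{j,l,a}$. Given $u$, the product $u\cdot\Sigma$ consists of a possible term $|u|^2=1$ and at most $Mp$ independent terms $\pm1/p$. There are at most $2e^{3\Lambda}$ choices of the probe and of $u$. By Hoeffding's inequality, with probability at least $0.9$ all of them satisfy
\[
 |u\cdot\Sigma|\le1+\sqrt{10M\Lambda/p}\le4\cdot2^{k/2}\le\frac{4\nu_k2^k}k\le\frac{4\lambda Nm}k.
\]
Here we used $B\le p/\Lambda$, the definition of $\nu_k$, and \eqref{eq:nu}. On this event,
\[
 |z_{j,l,a}\cdot D_U|=\frac{|u\cdot\Sigma|}{25m}\le\frac{4\lambda N}{25k}\le2\lambda g.
\]
Summing the bound on $u\cdot\Sigma$ over the active indices gives $|\Sigma|^2\le4\lambda m^2$, so $|D_U|^2\le\lambda/4$. Hence every probe is admissible.

\step{Step 4. Reconstruction.}
By Proposition~\ref{prop:read}, with probability at least $0.8$ the decoder knows every $\Sigma$ to within $60m\sqrt{\lambda\eps}$. We have
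\[
 (-1)^{a\cdot s}=\one\{a\cdot s\ge0\}+2\sum_{t=1}^k(-1)^t\one\{a\cdot s\ge t\}.
\]
For each $i$, each $s$, and each row $\sigma$ of $\mathcal H$, the vector
\[
 \sum_{l,a}\sigma_l(-1)^{a\cdot s}u_{i,l,a}
\]
is therefore a combination of the sums $\Sigma$ whose coefficients have total absolute value at most $6k$. It is known to within $360km\sqrt{\lambda\eps}$.

The $M\times M$ matrix with entries $\sigma_l(-1)^{a\cdot s}$ is $\sqrt M$ times an orthogonal matrix. Inverting it gives estimates with
\[
 \sum_{l,a}|\widehat u_{i,l,a}-u_{i,l,a}|^2\le360^2k^2m^2\lambda\eps
 \le4\cdot360^2k^22^k\nu_k\eps\,M\le\frac M8
\]
for every $i$, by \eqref{eq:nu} and \eqref{eq:k}. A coordinate with the wrong sign contributes at least $1/p$. Taking signs thus recovers $U$ within Hamming distance $NMp/8=K/8$. The theorem follows from \eqref{eq:count} and \eqref{eq:m}.
\end{proof}

\subsection{The Accuracy Exponent}

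Alexander's theorem \cite{Alexander} gives a lower bound for discrepancy with respect to all halfspaces. We need a version restricted to halfspaces with short integer normals, because their boundaries can be kept away from a lattice. Let
\[
 \Xi_H=\{\xi\in\mathbb Z_{\ge0}^d:1\le\xi_d\le H,\ \xi_1+\cdots+\xi_{d-1}\le\xi_d\}.
\]
For $f:[q]^d\to\R$, set
\[
 \Delta_H(f)=\max_{\xi\in\Xi_H}\max_{t\in\mathbb Z}\Bigl|\sum_{\xi\cdot a\le t}f(a)\Bigr|,\qquad
 \widehat f(\phi)=\sum_af(a)e^{2\pi\mathrm i\phi\cdot a}.
\]
Since $1\le\xi\cdot a\le2\xi_dq$, only $0\le t\le2\xi_dq$ matters. Put $\mathcal T=[0,1]^{d-1}\times[d,d+1]$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:fourier}
Let $0<\delta<1$ and $q\ge1$. There are a positive integer $H\le C_{d,\delta}q^{(d-1)/d}$ and a measurable set $\Omega\subset\mathcal T$ of measure at most $\delta$ such that every $f:[q]^d\to\R$ satisfies
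\[
 \sum_af(a)^2\le C_dq\,\Delta_H(f)^2+2\int_\Omega|\widehat f|^2.
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:accuracy}]
By Lemma~\ref{lem:monotone}, we may increase $\lambda$ and assume that $c_0\eps^{\rho_d}\le\lambda\le c_0$. We will choose first a large constant $C_1$ and then a small constant $c_1\le1$, both depending only on $d$. Let $q$ be the largest multiple of four with
\[
 q\le c_1\Lambda^{-1/2}(\lambda\eps)^{-1/(d+1)}.
\]
If $q<24$, the claim follows from $S_0\ge1$. Otherwise, take $H$ and $\Omega$ from Lemma~\ref{lem:fourier} with $\delta=1/5120$. Put $\vartheta=C_1\sqrt{\lambda\eps}\,q^{(d+1)/2}$, which is less than one for small $c_1$.

\step{Step 1. The data and the probes.}
Partition $[q]^d$ into $K=q^d/4$ blocks of four consecutive points in the direction $e_d$. On the $j$th block, let $\chi_U$ take the values $U_j\cdot(1,-1,-1,1)$. The product of $\chi_U$ with any affine function sums to zero over each block. Define
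\[
 z_a=\frac{e_d}4+\frac a{32dq},\qquad
 P_U=q^{-d}\sum_{a\in[q]^d}\bigl(1+\vartheta\chi_U(a)\bigr)\delta_{z_a}.
\]
This is a probability measure, and $|z_a|\le1/2$.

For $\xi\in\Xi_H$ and an integer $0\le t\le2\xi_dq$, put
\[
 \tau=\frac{\xi_d}4+\frac{t+1/2}{32dq},\qquad w=\frac\xi\tau,\qquad h=q^{-d}\sum_{\xi\cdot a\le t}z_a.
\]
Since $\xi_d/4\le\tau\le\xi_d/2$, we have $|w|^2\le32$, so $(w,h)$ is a probe when $c_0\le1/512$. There are at most $C_dq^{d+2}$ probes. From
\[
 1-z_a\cdot w=\frac{t+1/2-\xi\cdot a}{32dq\tau}
\]
we obtain $L_{P_U}(w)\le1/4$ and
\[
 |1-z_a\cdot w|\ge g:=\frac1{32dqH},\qquad
 D_U=\vartheta q^{-d}\sum_{\xi\cdot a\le t}\chi_U(a)z_a.
\]

\step{Step 2. Admissibility.}
Only blocks split by the halfspace contribute to $D_U$. Each line in the direction $e_d$ contains at most one of them, so there are at most $q^{d-1}$. For uniform $U$, Hoeffding's inequality shows that, with probability at least $0.9$, all probes satisfy
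\[
 |D_U|\le C_d\vartheta q^{-(d+1)/2}\sqrt\Lambda=C_dC_1\sqrt{\lambda\eps\Lambda}.
\]
Using $qH\le C_dq^{(2d-1)/d}$ and the choice of $q$, we get
\[
 \Bigl(\frac{|D_U|}{\lambda g}\Bigr)^2
 \le C_dC_1^2c_1^2\,\frac\eps\lambda\,(\lambda\eps)^{-\frac{4d-2}{d(d+1)}}
 =C_dC_1^2c_1^2\Bigl(\frac{\eps^{\rho_d}}\lambda\Bigr)^{\frac{d^2+5d-2}{d(d+1)}}.
\]
Since $\eps^{\rho_d}/\lambda\le1/c_0$, this is at most one for small $c_1$. Then $|D_U|\le\lambda g$, and \eqref{eq:admissible} holds for every probe.

\step{Step 3. Reconstruction.}
Let $f_U(a)=\chi_U(a)\,z_a\cdot e_d$, and note that $1/4\le z_a\cdot e_d\le1/2$. The blocks have independent signs, so $\mathbb E|\widehat f_U(\phi)|^2\le4K$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:typical}
 \int_\Omega|\widehat f_U|^2\le40\delta K.
\end{equation}
The decoder outputs any $V\in\{-1,1\}^K$ that satisfies \eqref{eq:typical} and whose responses are all within $12\sqrt{\lambda\eps}$ of the estimates from Proposition~\ref{prop:read}. With probability at least $0.7$, the string $U$ itself qualifies. In that case, the last coordinates of the responses give
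\[
 \Delta_H(f_U-f_V)\le\frac{24\sqrt{\lambda\eps}\,q^d}\vartheta=\frac{24}{C_1}q^{(d-1)/2}.
\]
Each block with $U_j\ne V_j$ contributes at least one to $\sum_a(f_U(a)-f_V(a))^2$. By Lemma~\ref{lem:fourier}, the number of these blocks is at most
\[
 C_dq^d/C_1^2+320\delta K\le K/8
\]
when $C_1$ is large. Now \eqref{eq:count} gives $S_0\ge c_dq^d/\Lambda$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Fix $d_0$. Theorem~\ref{thm:accuracy} covers $d\le d_0$, so let $d>d_0$. Theorem~\ref{thm:upper} gives $S/d\le\eps^{-1-o(1)}$. If $d\ge C_0\Lambda$, Theorem~\ref{thm:lower} gives $S/d\ge\eps^{-1+o(1)}$. Otherwise, monotonicity in $d$ gives
\[
 S/d\ge S(d_0,\lambda,\eps)/(C_0\Lambda)\ge\eps^{-d_0/(d_0+1)+o(1)}.
\]
Thus $\log(S/d)/\log(1/\eps)$ differs from $d/(d+1)$ by at most $1/(d_0+1)+o(1)$, uniformly in $d$. Let $d_0\to\infty$.
\end{proof}

\subsection{The Regularization Exponent}

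We return to the objective with bias. In the index problem, one party holds $U\in\{-1,1\}^N$ and sends a single message, and the other must output $U_i$ for an index $i$ unknown to the first. Success with probability $2/3$ requires $\Omega(N)$ bits \cite{KNR}. As in \cite{MSSW}, we encode $U$ by points in convex position.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:regularization}]
The case $d=1$ is trivial, so let $d\ge2$. For a small constant $c_d\le1/4$ and $h=c_dN^{-2/(d-1)}$, there are unit vectors $v_1,\ldots,v_N\in\R^d$ with $v_i\cdot v_j\le1-2h$ for $i\ne j$. Put $\gamma=h/(5N)$, and take the largest even $N$ with $\gamma\ge\sqrt{32\lambda}$. Then $N\asymp_d\lambda^{-\kappa_d}$. If no such $N$ exists, the claim follows from $S\ge1$.

For $j\in[N]$, let the $j$th example be $(v_j,1)$ if $U_j=1$, and $(0,1)$ otherwise. To read $U_i$, append $N/2$ copies of each of
\[
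 (x^+,1)=\bigl((1-h-\gamma)v_i,\,1\bigr),\qquad
 (x^-,-1)=\bigl((1-h)v_i,\,-1\bigr).
\]
For a classifier $f(x)=\theta\cdot x+b$, set $E(f)=(1-f(x^+))_++(1+f(x^-))_+$. Its objective is at least $E(f)/4$.

Suppose that $U_i=-1$. The classifier $1+\frac2\gamma(1-h-\gamma-v_i\cdot x)$ has zero loss on the whole stream, and its regularization term is at most $4\lambda/\gamma^2\le1/8$. Every $\eps$-minimizer therefore satisfies $E(f)\le1$.

Suppose that $U_i=1$. If $E(f)\le1$, then $f(x^-)\le0$ and $f(x^+)-f(x^-)\ge1$. Since $f$ is affine, $f(v_i)\le-h/\gamma=-5N$. The example $(v_i,1)$ alone then contributes more than $2$ to the objective, so $f$ is not an $\eps$-minimizer.

Testing whether $E(f)\le1$ for the output thus determines $U_i$ with probability at least $2/3$. The state after the first $N$ examples is a message for the index problem, and hence $S\ge cN$.
\end{proof}

\appendix
\section{Proofs of Two Auxiliary Lemmas}\label{app}

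\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Replace each vector $z\in B^d$ by the two examples $(z,1)$ and $(-z,-1)$. The resulting objective is convex and even in $b$, so $F(\theta,0)\le F(\theta,b)$. Moreover, $F(\cdot,0)$ is the objective without bias. Discarding $b$ from an $\eps$-minimizer proves $S_0\le S$.

If $\lambda\le\lambda'$, an algorithm for $\lambda$ solves the problem without bias for $\lambda'$: multiply both its input vectors and its output by $\sqrt{\lambda/\lambda'}$. Finally, an algorithm in a higher dimension can be run on points padded with zeros. Deleting the extra coordinates of its output does not increase the objective.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Write $\Delta=\Delta_H(f)$ and $\|f\|^2=\sum_af(a)^2=\int_{\mathcal T}|\widehat f|^2$.

\step{Step 1. One direction.}
We use Roth's argument with sums over windows \cite{Roth}. Fix $\xi\in\Xi_H$, and put $r=\xi_d$ and $J=\max\{1,\lfloor r/(6d+6)\rfloor\}$. The sums
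\[
 W(t)=\sum_{t-J<\xi\cdot a\le t}f(a),\qquad t\in\mathbb Z,
\]
are bounded by $2\Delta$, and at most $3rq$ of them are nonzero. Their Fourier series is
\[
 \sum_tW(t)e^{2\pi\mathrm i\alpha t}=\widehat f(\alpha\xi)\sum_{j=0}^{J-1}e^{2\pi\mathrm i\alpha j}.
\]
For $d/r\le\alpha\le(d+1)/r$, we have $0\le\alpha j\le1/6$. The last sum then has real part at least $J/2\ge c_dr$. This interval has length at most one, so Parseval's identity and the substitution $\beta=r\alpha$ give
\begin{equation}\label{eq:line}
 \int_d^{d+1}|\widehat f(\beta\xi/\xi_d)|^2\,d\beta\le C_dq\Delta^2.
\end{equation}
For $d=1$, this proves the lemma with $H=1$ and $\Omega=\varnothing$. From now on, let $d\ge2$.

\step{Step 2. Most directions are close to $\Xi_H$.}
Choose $0<\gamma\le d^{-2}$, depending only on $d$, with $e^{2\pi d(d+1)\gamma}\le3/2$. Set
\[
 \delta'=\frac\delta{(4d+4)^{d-1}},\qquad
 T=\Bigl\lceil\Bigl(\frac q{\delta'\gamma}\Bigr)^{1/d}\Bigr\rceil,\qquad H=T^{d-1}.
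\]
By Dirichlet's approximation theorem, each $\omega\in[0,1/d]^{d-1}$ admits an integer $1\le r\le H$ and $\xi'\in\mathbb Z^{d-1}$ with $\|r\omega-\xi'\|_\infty<1/T$. Necessarily $0\le\xi'_i\le r$. Let $E$ be the set of $\omega$ that admit such a pair with $r\le\delta'H$. Its measure is at most
\[
 \sum_{r\le\delta'H}(r+1)^{d-1}\Bigl(\frac2{rT}\Bigr)^{d-1}\le4^{d-1}\delta'.
\]
For $\omega\notin E$, we have $\|\omega-\xi'/r\|_\infty\le1/(\delta'T^d)\le\gamma/q$. In particular, $\sum_i\xi_i'/r\le(d-1)(d^{-1}+d^{-2})\le1$, so $\xi(\omega):=(\xi',r)$ belongs to $\Xi_H$.

Each $\phi\in\mathcal T$ equals $\beta(\omega,1)$ with $\beta\in[d,d+1]$ and $\omega\in[0,1/d]^{d-1}$, and $d\phi=\beta^{d-1}d\omega\,d\beta$. Let $\Omega$ consist of the $\phi\in\mathcal T$ with $\omega\in E$. Its measure is at most $\delta$.

\step{Step 3. Comparing nearby frequencies.}
Define
\[
 M(\phi)=\sup_{\|v\|_\infty\le(d+1)\gamma/q}|\widehat f(\phi+v)-\widehat f(\phi)|.
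\]
For every multi-index $\nu$, Parseval's identity gives $\|\partial^\nu\widehat f\|_{L^2(\mathcal T)}\le(2\pi q)^{|\nu|}\|f\|$. Expanding $\widehat f$ in its Taylor series, we obtain
\[
 \|M\|_{L^2(\mathcal T)}\le\bigl(e^{2\pi d(d+1)\gamma}-1\bigr)\|f\|\le\tfrac12\|f\|.
\]
For $\phi=\beta(\omega,1)\notin\Omega$ and $\xi=\xi(\omega)$, we have $|\widehat f(\phi)|\le M(\phi)+|\widehat f(\beta\xi/\xi_d)|$. Square this inequality, integrate over $\mathcal T\setminus\Omega$, and apply \eqref{eq:line} for each $\omega$. This yields
\[
 \int_{\mathcal T\setminus\Omega}|\widehat f|^2\le\tfrac12\|f\|^2+C_dq\Delta^2.
\]
Adding the integral over $\Omega$ and rearranging proves the lemma.
\end{proof}

\end{document}
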